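# Randomizing Only the Mined Patterns Controls the Family-Wise Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern mining algorithm searches a huge universe of patterns and outputs those whose statistic reaches a threshold. One would like to correct for multiple testing over this output alone, although it was selected with the same data. We prove that this is possible for jointly Gaussian statistics, whatever their covariance and however large the universe. It suffices to compute the Westfall–Young critical value from the mined patterns only, and to add a margin that depends on nothing but the level $\alpha$. The margin tends to zero with $\alpha$, and it is asymptotically within a factor of two of the smallest possible. No valid monotone rule can improve on the resulting critical value by more than the margin. We also show that the Holm and Benjamini–Yekutieli methods, applied to the output alone, are valid up to a factor $O(\log(1/\alpha))$, and that no constant factor suffices. The main theorem extends to frequent patterns in independent transactions.

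## 1 Introduction

This paper studies how large a multiple testing correction the output of a data mining algorithm needs. The algorithm may choose among exponentially many patterns and report only a few. The reported patterns are often nearly copies of each other, so their effective number is smaller still.

The randomization method of Westfall and Young [26] accounts for the redundancy. It compares each statistic with the maximum over the whole universe in randomized data. Every randomized dataset must therefore be mined again, and the correction includes patterns that are nowhere near being reported. The holdout method [25] corrects only for the output, but it has to split the data.

Hanhijärvi, Puolamäki and Garriga [15] proposed to correct only for the output without splitting. They apply Holm's method [17] with the random number of mined patterns. Their guarantee rests on an assumption, the *minP-property*, which says that the method is valid under the complete null hypothesis. They prove this property when the output has constant size, and check it by simulation otherwise. They also conjecture that the Benjamini–Yekutieli method [5] can be used in the same way to control the false discovery rate (FDR).

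Related work in statistics discards the hypotheses with small statistics. Its guarantees restrict the dependence [14, 27], or let the discarding threshold recede as the universe grows [7, 24].

We show that neither restriction is needed for Gaussian statistics, and that one need only pay for the *effective* number of mined patterns. The method is to mine once, randomize only the mined patterns, and add a universal margin. It controls the family-wise error rate (FWER) in the strong sense. Nothing has to be known about the patterns that were not mined, not even how many there are.

Section 2 states the problem and Section 3 the results. Section 4 contains the proofs. Related methods are discussed in Section 5, two applications are given in Section 6, and Section 7 concludes.

## 2 Formal problem statement

Let $\mathcal P$ be a finite universe of patterns, and let $Z_x=f(x,D)$ be the test statistic of pattern $x$ in the dataset $D$. Except in Section 6.2, we assume
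$$Z=(Z_x)_{x\in\mathcal P}\sim N(\mu,\Sigma),\qquad \Sigma_{xx}\le 1\ \text{ for all }x .$$
The covariance is otherwise arbitrary and may be singular. Pattern $x$ is *null* if $\mu_x\le0$, and $\mathcal P_0$ is the set of null patterns. The mining algorithm outputs
$$A=A(D)=\{x\in\mathcal P: Z_x\ge0\}.$$
For a mining threshold $b>0$, replace $Z_x$ by $Z_x-b$.

A *randomization* is a vector $G\sim N(0,\Sigma)$ independent of $Z$. The FWER is the probability of declaring some null pattern significant. It is controlled *in the strong sense* if it is at most $\alpha$ for every $\mu$.

**Problem 1.** Decide which patterns in $A$ are significant, with strong control of the FWER, using only the statistics and randomizations of the patterns in $A$.

**Example 1.** In frequent itemset mining, $Z_x$ is the scaled difference between the frequency of $x$ and the minimum frequency. Then $A$ is the set of frequent itemsets, and $x$ is null if its population frequency does not exceed the minimum. Bootstrapping the transactions gives approximate randomizations. Section 6.2 makes this precise.

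We write $\bar\Phi$ for the standard normal tail and define $z$ by $\bar\Phi(z)=\alpha$. Throughout, $z\ge1$, which covers all $\alpha\le0.158$.

## 3 Main contribution: A test that uses only the output

**Definition 1 (Critical value of a set of patterns).** For $S\subseteq\mathcal P$, let
$$Q(S,t)=\Pr\Big(\max_{x\in S}G_x>t\Big),\qquad \tau_\alpha(S)=\min\{t\ge0: Q(S,t)\le\alpha\},$$
with $Q(\emptyset,t)=0$. When $S$ is random, the probability is taken over $G$ only.

The Westfall–Young critical value is $\tau_\alpha(\mathcal P)$. Our main result replaces $\mathcal P$ by $A$.

**Theorem 1.** *Declare $x$ significant if*
$$Z_x>\tau_\alpha(A)+\delta_\alpha,\qquad\text{where}\quad \delta_\alpha=\frac{2\ln z+9}{z}.$$
*Then the FWER is at most $\alpha$ for all $\mathcal P$, $\mu$ and $\Sigma$. The same holds for the step-down version, which removes the significant patterns from $A$ and repeats.*

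If even the covariance of the mined patterns is unknown, one can count them instead, as in [15].

**Definition 2 (Pool-based $p$-value).** Suppose that all variances equal 1 and that the output is $A=\{x:Z_x\ge b\}$ for a fixed $b\in\mathbb R$. Put $\lambda=\bar\Phi(b)$ and $q_x=\bar\Phi(Z_x)/\lambda$.

This is the pool-based $p$-value of [15] in the limit of many randomizations. The minP-property states that $\Pr(A\ne\emptyset,\ |A|\min_{x\in A}q_x\le t)\le t$ for all $t\in[0,1]$ when $\mu=0$.

**Theorem 2.** *In the setting of Definition 2, treat $(q_x)_{x\in A}$ as the $p$-values of $|A|$ fixed hypotheses. For all $\mathcal P$, $\mu$, $\Sigma$ and $b$, the FWER of Holm's method and the FDR of the Benjamini–Yekutieli method at level $\alpha$ are at most $11\alpha\ln(2/\alpha)$.*

The last theorem limits how far these results can be improved.

**Theorem 3.**

*(a) Fix $\Sigma$, and let $t(S)\ge0$ be nondecreasing under inclusion. If the rule "$Z_x>t(A)$" controls the FWER in the strong sense, then $t(S)\ge\tau_\alpha(S)$ for every $S$.*

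*(b) Any margin that can replace $\delta_\alpha$ in Theorem 1 is at least $(1-o(1))(\ln z)/z$ as $\alpha\to0$.*

*(c) For fixed $b\ge0$ and small $\alpha$, both error rates in Theorem 2 can exceed $\alpha\lambda z/(5\sqrt{\ln z})$. In particular, the minP-property can fail by an unbounded factor.*

## 4 Theory of testing the mined patterns

The proof of Theorem 1 has two parts. First, we compare the chance of a large null statistic with the chance that a randomization is large on a *mined* pattern. The comparison holds inside every convex set. Second, we apply it along a random decreasing sequence of convex sets, chosen so that the resulting bounds telescope.

### 4.1 Preliminaries

Write $Z_x=\mu_x+\langle v_x,g\rangle$, where $|v_x|\le1$ and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$. The symbol $E_\nu$ means that $g$ has law $\nu$ instead. The function $Q$ always refers to the original Gaussian law. For $c>0$, put
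$$A_c=\{x:Z_x\ge-c\}.$$

A law is *$\ell$-strongly log-concave* if its density is $e^{-\ell|w|^2/2}$ times a log-concave function. An example with $\ell=1$ is $\gamma(\cdot\mid C)$ for a convex set $C$. We use three known facts about such a law $\nu$.

* **(F1)** Its covariance matrix is at most $I/\ell$ (Brascamp–Lieb [6]).
* **(F2)** Suppose $\ell=1$, $F$ is 1-Lipschitz and $\nu(F>t)\le\bar\Phi(a)$. Then $\nu(F>t+w)\le\bar\Phi(a+w)$ for all $w\ge0$ (Gaussian isoperimetry [4]).
* **(F3)** An affine function is at least its mean with probability at least $1/e$ (Grünbaum's inequality, see [21]).

By (F2), for $w\ge0$,
$$Q(S,t)\le\bar\Phi(a)\ \Longrightarrow\ Q(S,t+w)\le\bar\Phi(a+w)\le\bar\Phi(a)\,e^{-aw-w^2/2}.\tag{1}$$

By (F3), the set $T=\{x:E_\nu Z_x\ge-c\}$ satisfies
$$Q(T,t)\le e\,E_\nu Q(A_c,t).\tag{2}$$
To see this, condition on $G$ and choose $x\in T$ with $G_x>t$ if there is one. This $x$ belongs to $A_c$ with $\nu$-probability at least $1/e$.

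Finally, for a finite sequence $1=\kappa_0\ge\kappa_1\ge\dots\ge0$ and $\varepsilon\in(0,1]$,
$$\sum_{j:\,\kappa_j\ge\varepsilon}\Big(1-\frac{\kappa_{j+1}}{\kappa_j}\Big)\le1+\ln\frac1\varepsilon .\tag{3}$$
Bound the last term by 1 and each other term by $\ln(\kappa_j/\kappa_{j+1})$.

We also use Eldan's stochastic localization [12], in the form described in [11]. Let $C$ be convex with $\gamma(C)>0$, and let $X\sim\nu=\gamma(\cdot\mid C)$. Observe
$$y_r=rX+B_r,\qquad r\ge0,$$
where $B$ is an independent Brownian motion. Let $(\mathcal F_r)$ be the filtration of $y$.

Given $\mathcal F_r$, the law of $X$ has $\nu$-density proportional to $\exp(\langle y_r,w\rangle-r|w|^2/2)$. It is therefore $(1+r)$-strongly log-concave. Denote its mean by $\bar X_r$ and its covariance by $\Gamma_r$. Then $\|\Gamma_r\|\le1/(1+r)$ by (F1), and $\bar X_r\to X$ almost surely and in $L^2$. Itô's formula gives the filtering equation
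$$d\bar X_r=\Gamma_r(X-\bar X_r)\,dr+\Gamma_r\,dB_r=\Gamma_r\,dW_r,\tag{4}$$
where $W_r=y_r-\int_0^r\bar X_u\,du$ is an $(\mathcal F_r)$-Brownian motion.

The next lemma follows an argument of Maurey, as used in [13].

**Lemma 1.** *Let $T\subseteq\mathcal P$ and a matrix $\Theta$ with $\|\Theta\|\le1$ be $\mathcal F_r$-measurable. Put $Y=\sqrt{1+r}\,\Theta(X-\bar X_r)$. Then, for every $t$,*
$$\Pr\Big(\max_{x\in T}\langle v_x,Y\rangle>t\ \Big|\ \mathcal F_r\Big)\le2Q(T,t).$$

**Proof.** By (4), $Y=\int_r^\infty J_u\,dW_u$ with $J_u=\sqrt{1+r}\,\Theta\Gamma_u$. We have $\|J_u\|\le a_u:=\sqrt{1+r}/(1+u)$ and $\int_r^\infty a_u^2\,du=1$. With an independent Brownian motion $W'$, set
$$Y'=\int_r^\infty(a_u^2I-J_uJ_u^{\top})^{1/2}\,dW'_u .$$
Each of $Y\pm Y'$ is the terminal value of a continuous martingale with deterministic covariation $a_u^2I\,du$. By Lévy's characterization, each is standard Gaussian given $\mathcal F_r$. Since $Y$ is their average, the event in the lemma implies the same event for at least one of them. ∎

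### 4.2 A substitute for the minP-property

The following lemma is the central step. Its idea is to watch the conditional mean of the largest statistic while the data are revealed. On its way up, this mean must cross the mining threshold. At that moment the pattern is already likely to be mined, and a fluctuation of size $t$ is still to come. A randomization can imitate that remaining fluctuation.

**Lemma 2.** *Let $C$ be convex with $\gamma(C)>0$, and let $\nu=\gamma(\cdot\mid C)$. Let $0<c\le1$, $t\ge0$ and $N=\{x:E_\nu Z_x\le-c\}$. Then*
$$\nu\Big(\max_{x\in N}Z_x>t\Big)\le\frac{77}{c^2}\,E_\nu Q(A_c,t).$$

**Proof.** Run the localization, and evaluate $Z$ and $A_c$ at $g=X$. Put
$$p=E_\nu Q(A_c,t),\qquad P_r=E[Q(A_c,t)\mid\mathcal F_r],$$
$$T_r=\{x:\mu_x+\langle v_x,\bar X_r\rangle\ge-c\},\qquad p_r=Q(T_r,t).$$
Applying (2) to the conditional law gives $p_r\le eP_r$. Hence $Ep_r\le ep$.

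The process $P_r$ is a continuous nonnegative martingale. Let $\zeta$ be the first time that $P_r\ge1/(2e)$. The maximal inequality gives $\Pr(\zeta<\infty)\le2ep$. For $r<\zeta$ we have $p_r\le1/2$, so (1) gives
$$Q(T_r,t+w)\le p_re^{-w^2/2}\qquad(w\ge0).\tag{5}$$

*Crossing the threshold.* Let $\mathcal E=\{\max_NZ_x>t\}$. On $\mathcal E$, let $\hat x$ be the first maximizer in a fixed order, and put $\xi_r=\mu_{\hat x}+\langle v_{\hat x},\bar X_r\rangle$. Then $\xi_0\le-c$ and $\xi_r\to Z_{\hat x}>0$.

Choose a $C^2$ function $\varphi$ that is 0 on $(-\infty,-c]$ and 1 on $[0,\infty)$, with $0\le\varphi'\le2/c$ and $|\varphi''|\le6/c^2$. A rescaling of $6u^5-15u^4+10u^3$ has these properties.

In the filtration generated by $X$ and $B$, both $\mathcal E$ and $\hat x$ are known at time 0. Apply Itô's formula to $\varphi(\xi_r)$ in this filtration up to time $\zeta\wedge R$, using the first form of (4). The stochastic integral has a bounded integrand, so its conditional mean given $X$ is zero. Letting $R\to\infty$ and using Fatou's lemma, we get
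$$\Pr(\mathcal E,\zeta=\infty)\le E\int_0^\zeta \mathbf 1_{\mathcal E}\mathbf 1_{\{-c<\xi_r<0\}}\Big(\frac2c\langle v_{\hat x},\Gamma_r(X-\bar X_r)\rangle_++\frac3{c^2}|\Gamma_rv_{\hat x}|^2\Big)dr .\tag{6}$$

*Bounding the integrand.* Fix $r$, put $s=\sqrt{1+r}$, and define
$$U=\max_{x\in T_r}\langle v_x,s(X-\bar X_r)\rangle,\qquad V=\max_{x\in T_r}\langle v_x,s^3\Gamma_r(X-\bar X_r)\rangle .$$
When both indicators in (6) equal 1, we have $\hat x\in T_r$ and $\langle v_{\hat x},X-\bar X_r\rangle=Z_{\hat x}-\xi_r>t$. Thus $U>st$. Since $V_+\le st+(V-t)_+$, the integrand is at most
$$\mathbf 1_{\{U>st\}}\Big(\frac{2t}{cs^2}+\frac3{c^2s^4}\Big)+\frac{2(V-t)_+}{cs^3}.$$

Apply Lemma 1 with $\Theta=I$ and with $\Theta=s^2\Gamma_r$, and use (5). On the event $\{r<\zeta\}\in\mathcal F_r$,
$$\Pr(U>st\mid\mathcal F_r)\le2p_re^{-(s-1)^2t^2/2},\qquad E[(V-t)_+\mid\mathcal F_r]\le2p_r\cdot1.26,$$
because $\int_0^\infty e^{-w^2/2}dw\le1.26$.

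Now use $Ep_r\le ep$ and $dr=2s\,ds$. The right side of (6) is at most
$$2ep\int_1^\infty\Big(\frac{4t}{c}e^{-(s-1)^2t^2/2}+\frac6{c^2s^3}+\frac{5.04}{cs^2}\Big)ds\le2ep\Big(\frac{10.08}c+\frac3{c^2}\Big).$$
Adding $\Pr(\zeta<\infty)$ gives $\Pr(\mathcal E)\le2e\cdot14.08\,p/c^2\le77p/c^2$. ∎

Conditioning on $C$ may raise the means of some patterns above $-c$. We handle these patterns under the unconditioned law. This is where the null hypothesis enters.

**Lemma 3.** *In the setting of Lemma 2, suppose that all patterns are null. Then*
$$\gamma\Big(C\cap\Big\{\max_{x\in\mathcal P}Z_x>t\Big\}\Big)\le\Big(\frac{77}{c^2}\,\gamma(C)+e\Big)E_\nu Q(A_c,t).$$

**Proof.** Lemma 2 covers the patterns in $N$. For the others, $\mu\le0$ and (2) give
$$\gamma\Big(\max_{x\notin N}Z_x>t\Big)\le Q(\mathcal P\setminus N,t)\le e\,E_\nu Q(A_c,t).\qquad∎$$

### 4.3 Validity of the method

A *rectangle* is a product of intervals, bounded or not. The second statement below is needed only in Section 6.2.

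**Proposition 1.** *Suppose that all patterns are null, and let $c=1/z$. Then*
$$\Pr\Big(\max_xZ_x>\tau_\alpha(A_c)+c\Big)\le460z^2\alpha .$$
*Suppose that $Z$ is replaced, also in $A_c$, by a random vector whose rectangle probabilities differ from those of $Z$ by at most $\Delta$. Then the bound increases by at most $4\Delta z(\tau_\alpha(\mathcal P)+3)$.*

**Proof.** Let $k=\lfloor1/(2\alpha)\rfloor$, so that $k\ge3$ and $k\ge3/(8\alpha)$. Put $h=c/k$ and $L=\lceil(\tau_\alpha(\mathcal P)+1)/h\rceil$. Define decreasing levels $u_j=(L-j)h$ for $0\le j\le L$.

Draw independent randomizations $G^0,\dots,G^L$. For $0\le j\le L+1$, define the rectangle
$$R_j=\{w\in\mathbb R^{\mathcal P}:\ w_x<-c\text{ whenever }G^i_x>u_i\text{ for some }i<j\}.$$
These rectangles decrease. The event $Z\in R_j$ says that none of the first $j$ randomizations exceeds its level on $A_c$.

Let $C_j=\{g:Z\in R_j\}$, which is convex, and let $\kappa_j=\gamma(C_j)$. Let $\rho$ be the first $j\le L$ with $\kappa_j<\alpha$, or $L+1$ if there is none. Put
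$$Y=\#\{j<\rho:\ Z\in R_j,\ \max_xZ_x>u_j\},\qquad\Lambda=\{\rho\le L,\ Z\in R_\rho\}.$$
By the definition of $\rho$, we have $\Pr(\Lambda)\le\alpha$.

*The mean of $Y$ is small.* The set $C_j$ and the event $\{j<\rho\}$ are determined by $G^0,\dots,G^{j-1}$. On this event, with $\nu_j=\gamma(\cdot\mid C_j)$,
$$E_{\nu_j}Q(A_c,u_j)=E\big[1-\kappa_{j+1}/\kappa_j\ \big|\ G^0,\dots,G^{j-1}\big].$$
Lemma 3 and (3) therefore give
$$EY\le E\sum_{j<\rho}\Big[77z^2(\kappa_j-\kappa_{j+1})+e\Big(1-\frac{\kappa_{j+1}}{\kappa_j}\Big)\Big]\le77z^2+e\Big(1+\ln\frac1\alpha\Big)\le85.2\,z^2 .$$
The last step uses $\ln(1/\bar\Phi(z))\le2z^2$ for $z\ge1$.

*An error tends to make $Y$ large.* Fix a value of $Z$ with $\max_xZ_x>\tau+c$, where $\tau=\tau_\alpha(A_c)$. Exactly $k$ of the levels $u_j$ lie in $[\tau,\tau+c)$. Let $j^*$ be the largest of their indices. By (1),
$$\Pr(Z\notin R_{j^*}\mid Z)\le\sum_{i<j^*}Q(A_c,u_i)\le\alpha\sum_{l\ge1}e^{-zlh}\le\frac\alpha{zh}=\alpha k\le\frac12 .$$

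Suppose that $Z\in R_{j^*}$. If $\rho\le j^*$, then $\Lambda$ occurs. Otherwise all $k$ indices are counted in $Y$. Hence
$$\Pr\Big(\max_xZ_x>\tau_\alpha(A_c)+c\Big)\le2\Pr(\Lambda)+\frac{2\,EY}k.\tag{7}$$
The right side is at most $2\alpha+\frac{16}3\cdot85.2\,z^2\alpha\le460z^2\alpha$.

*The second statement.* Keep $R_j$ and $\rho$ as defined from the Gaussian law. Inequality (7) was derived for each fixed value of $Z$, so it holds for any law of $Z$. The probability of $\Lambda$ increases by at most $\Delta$. Each event counted in $Y$ is the difference of two nested rectangles, so $EY$ increases by at most $2\Delta(L+1)$. Finally, $(L+1)/k\le z(\tau_\alpha(\mathcal P)+2)$. ∎

**Proof of Theorem 1.** Put $w=(2\ln z+6.5)/z$, $z'=z+w$ and $\beta=\bar\Phi(z')$. Apply Proposition 1 at level $\beta$ to the vector $(Z_x-1/z')_{x\in\mathcal P_0}$. For this vector, the set $A_{1/z'}$ equals $A\cap\mathcal P_0$. Thus
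$$\Pr\Big(\max_{x\in\mathcal P_0}Z_x>\tau_\beta(A\cap\mathcal P_0)+\frac2{z'}\Big)\le460z'^2\beta .$$

By (1), we have $\beta\le\alpha e^{-zw-w^2/2}$ and $\tau_\beta(S)\le\tau_\alpha(S)+w$ for all $S$. Since $zw\ge4$, we also have $(z'/z)^2\le e^{2w/z}\le e^{w^2/2}$. Therefore
$$\Pr\Big(\max_{x\in\mathcal P_0}Z_x>\tau_\alpha(A\cap\mathcal P_0)+\delta_\alpha-\frac1{2z}\Big)\le460e^{-6.5}\alpha\le0.7\alpha .\tag{8}$$

When the first null pattern is declared significant, the current set still contains $A\cap\mathcal P_0$. Since $\tau_\alpha$ is monotone, the event in (8) then occurs. This covers both versions of the method. ∎

### 4.4 Validity of counting the output

**Lemma 4.** *In the setting of Definition 2, let $x$ be null and let $C$ be convex with $\gamma(C)>0$. If $\psi\ge0$ is nonincreasing and vanishes on $(1,\infty)$, then*
$$E[\psi(q_x)\mathbf 1_C]\le\gamma(x\in A\mid C)\int_0^1\psi .$$

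**Proof.** It suffices to take $\psi=\mathbf 1_{[0,u]}$ with $0<u\le1$. If $\gamma(x\in A\mid C)\ge\lambda$, use $\Pr(q_x\le u)\le u\lambda$. If $\gamma(x\in A\mid C)=0$, the left side is zero.

Otherwise $\gamma(x\in A\mid C)=\bar\Phi(b')$ with $b'>b$. Define $w\ge0$ by $\bar\Phi(b+w)=u\bar\Phi(b)$. By (F2) and the log-concavity of $\bar\Phi$,
$$\gamma(q_x\le u\mid C)\le\bar\Phi(b'+w)\le u\bar\Phi(b').\qquad∎$$

**Proof of Theorem 2.** Let $H_m=\sum_{i\le m}1/i$. For the two methods, respectively, define
$$\psi_m(q)=\mathbf 1\{q\le\alpha/m\},\qquad\psi_m(q)=\frac{\mathbf 1\{q\le\alpha/H_m\}}{\lceil qmH_m/\alpha\rceil}.$$
Both functions are nonincreasing in $q$ and in $m$, and both integrate to $\alpha/m$. Put $m_0=|A\cap\mathcal P_0|$ and $S=\sum_{x\in A\cap\mathcal P_0}\psi_{m_0}(q_x)$.

If Holm's method errs, some null pattern has $q_x\le\alpha/m_0$, so $S\ge1$. If the Benjamini–Yekutieli method rejects $R$ of the $m=|A|$ patterns, each of them has $q_x\le\alpha R/(mH_m)$, so $1/R\le\psi_m(q_x)$. In both cases the error rate is at most $E\min(1,S)$.

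We now sample the patterns, in the manner of Clarkson and Shor [9]. Give the null patterns independent uniform times $\omega_x\in(0,1)$, and define the convex sets
$$C(u)=\{g: Z_y<b\text{ for all }y\in\mathcal P_0\text{ with }\omega_y<u\}.$$
Let $\varepsilon=4\alpha$ and $I_j=(2^{-j-2},2^{-j-1}]$. Put
$$Y=\sum_{x\in\mathcal P_0}\sum_{j\ge0}2^{j+2}\psi_{2^j}(q_x)\,\mathbf 1\{\omega_x\in I_j,\ g\in C(\omega_x),\ \gamma(C(\omega_x))\ge\varepsilon\}.$$
Condition on the times and apply Lemma 4. The quantity $\gamma(x\in A\mid C(\omega_x))$ is the relative decrease of $\gamma(C(u))$ at time $\omega_x$. So (3) gives
$$EY\le4\alpha\big(1+\ln(1/\varepsilon)\big).$$

Let $\Lambda$ be the event that $g\in C(u)$ for some $u$ with $\gamma(C(u))<\varepsilon$. The sets $C(u)$ are nested, so $\Pr(\Lambda)\le\varepsilon$.

Now fix $g$ with $2^j\le m_0<2^{j+1}$, and fix $u\in I_j$. Conditioning on $\omega_x=u$ only removes a possible constraint from $C(u)$, and so can only enlarge it. Therefore
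$$\Pr\big(g\in C(u),\ \gamma(C(u))\ge\varepsilon\ \big|\ g,\ \omega_x=u\big)\ge(1-u)^{m_0}-\Pr(\Lambda\mid g)\ge\frac1e-\Pr(\Lambda\mid g),$$
because $u\le1/(m_0+1)$. Since $\psi_{2^j}\ge\psi_{m_0}$, it follows that $E[Y\mid g]\ge S\,(1/e-\Pr(\Lambda\mid g))_+$. Hence
$$E\min(1,S)\le e\big(EY+\Pr(\Lambda)\big)\le4e\alpha\Big(2+\ln\frac1{4\alpha}\Big)\le11\alpha\ln\frac2\alpha.\qquad∎$$

### 4.5 Adversarial examples

**Proof of Theorem 3.** For (a), take $\mu=0$ on $S$ and let the other means tend to $-\infty$. Then $A\subseteq S$ with probability tending to 1. On that event, $\max_SZ_x>t(S)$ causes an error, since $t(A)\le t(S)$. Hence $Q(S,t(S))\le\alpha$.

For (b) and (c), let $z$ be large. Take $k=\lfloor z/(2\sqrt{\ln z})\rfloor$ patterns with mean 0, variance 1 and all correlations equal to $-1/(k-1)$.

Given $Z_x=u\ge z$, each other statistic has mean at most $-2\sqrt{\ln z}$ and variance at most 1. The probability that one of them is nonnegative is at most $k/z^2\le1/2$. Adding $k$ disjoint events, we get for every $t\ge z$
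$$\Pr(\text{some }Z_x>t\text{ and all other statistics are negative})\ge\tfrac k2\bar\Phi(t).\tag{9}$$

On this event $\tau_\alpha(A)=z$. With a margin $\delta\in[0,1]$, the FWER is therefore at least $\frac k2\bar\Phi(z+\delta)\ge\frac k2\alpha e^{-(z+2)\delta}$. Validity requires $\delta\ge\ln(k/2)/(z+2)$, which proves (b).

For (c), choose $t$ with $\bar\Phi(t)=\alpha\lambda$. On the event in (9), the output is a single pattern with $q_x\le\alpha$, and both methods reject it. All patterns are null, so both error rates are at least $k\alpha\lambda/2$. ∎

**Example 2.** Gaussian marginals alone do not suffice for Theorem 1, whatever the margin $\delta\ge0$. Let $t=z+\delta$, choose $a$ with $\bar\Phi(a)\le\varepsilon$, and take $\lfloor(1-\varepsilon)/\bar\Phi(a+t)\rfloor$ statistics with law $N(-a,1)$. Couple them so that the events $\{0\le Z_x\le t\}$ coincide and the events $\{Z_x>t\}$ are disjoint. Whenever $Z_x>t$, we have $A=\{x\}$. The FWER is then at least $1-2\varepsilon$.

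## 5 Related work

We know of no earlier guarantee for the critical value $\tau_\alpha(A)$ that is uniform over all covariances and all universes.

### 5.1 Methods that randomize

Permutation methods for pattern mining [20] and few-shot resampling [22] bound a maximum over the pattern language, and they search each randomized dataset. Riondato and Vandin [23] certify frequent itemsets through VC dimension bounds. These methods do not need Gaussian statistics.

Lallich et al. [18] bootstrap only the association rules found in the original data, so the idea of the procedure is not new. As noted in [15], strong control was not proved for their method. Theorems 1 and 3 show that in our model a procedure of this kind is valid with a margin, and invalid without one.

### 5.2 Methods that count the output

Ellis, Pecanka and Goeman [14] and Zhao, Small and Su [27] study the $p$-values of Definition 2 as *conditionalized* or *conditional* $p$-values. They prove validity under independence and in special dependent cases, some of them asymptotic. A failure under negative correlation, by a factor below 2, is given in [14]. Theorem 2 covers every correlation matrix, and the FDR as well. Theorem 3(c) shows that the failure can be unbounded.

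### 5.3 Methods that discard slack hypotheses

Tests of moment inequalities discard the hypotheses whose statistics lie far below zero. The cut diverges with the sample size in [3, 16], and it is calibrated numerically in [2].

For many inequalities, the two-step method of Chernozhukov, Chetverikov and Kato [7] keeps, in our notation, every $x$ with $Z_x>-2\tau_\beta(\mathcal P)$ for a small $\beta$. Romano, Shaikh and Wolf [24] likewise begin with simultaneous bounds over the universe. Theorem 1 moves the cut to zero and removes this first step.

The likelihood ratio tests of [1, 10] count only the active constraints, but they test a single global hypothesis.

### 5.4 Methods for inference after selection

Polyhedral methods [19] condition on the selected set. Their $p$-values depend on the statistics of the unselected patterns.

The zoom correction [28] gives confidence intervals for winners that adapt to the number of competitors, and [29] pursues a similar aim. In [28], distant competitors are discounted but still contribute. Example 2 shows that a method relying only on marginal tails cannot ignore them in our testing problem.

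## 6 Applications

### 6.1 Synthetic data

The gain over earlier methods can be unbounded. Take $m$ independent null statistics with law $N(-\sqrt{2\ln m},1)$. Add one independent non-null pattern of variance 1 that appears in $m$ identical copies.

The expected number of mined null patterns is $m\bar\Phi(\sqrt{2\ln m})\to0$. With probability tending to 1, our critical value is therefore at most $z+\delta_\alpha$, which does not depend on $m$.

Three earlier methods have critical value $(1+o(1))\sqrt{2\ln m}$ here. Westfall–Young includes all the null patterns. The two-step method of [7] keeps a fraction $1-o(1)$ of them. Holm's method on the output counts all the copies whenever they are mined.

### 6.2 Frequent itemsets and subgraphs

Let $D$ consist of $n\ge2$ independent transactions from an arbitrary common distribution. A pattern is any event that may occur in a transaction, such as containing a given itemset or subgraph. Let $\theta_x$ be its probability and $\mathrm{freq}(x)$ its observed frequency.

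Fix a minimum frequency $\theta\in(0,1/2]$, and call $x$ null if $\theta_x\le\theta$. Put
$$\sigma=\sqrt{\theta(1-\theta)/n},\qquad Z_x=\frac{\mathrm{freq}(x)-\theta}\sigma .$$
Then $A$ is the set of frequent patterns. Define $\hat\tau_\alpha$ as in Definition 1, with $G_x$ replaced by $(\mathrm{freq}^*(x)-\mathrm{freq}(x))/\sigma$. Here $\mathrm{freq}^*$ is the frequency in a bootstrap sample of the transactions.

**Corollary 1.** *There is a constant $K=K(\alpha,\theta)$ such that, whenever $n\ge K\ln^7(n|\mathcal P|)$, the rule*
$$\mathrm{freq}(x)>\theta+\sigma\big(\hat\tau_\alpha(A)+\delta_\alpha\big)$$
*controls the FWER at level $\alpha$ for every distribution of the transactions.*

**Proof.** By Hoeffding's inequality, the probability that some pattern with $\theta_x<\theta/2$ is frequent is at most $|\mathcal P|e^{-n\theta^2/2}$. Let $\mathcal P_1$ be the set of the other null patterns. Their statistics are normalized sums of bounded independent variables, with variances in $[1/2,1]$.

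We apply Theorems 3.1 and 3.3 of [8]. Let $\Delta=K_1(\ln^5(n|\mathcal P|)/n)^{1/4}$, where $K_1$ depends only on $\theta$. These theorems give two approximations, uniformly over rectangles:

* The law of $(Z_x)_{x\in\mathcal P_1}$ is within $\Delta$ of the Gaussian law with the same mean and covariance.
* With probability at least $1-\Delta$, the bootstrap law on $\mathcal P_1$ is within $\Delta$ of the centered Gaussian law.

Define $Q$ and $\tau_\alpha$ from this Gaussian law. For large $K$ we have $\alpha+\Delta\le\bar\Phi(z-1/(2z))$. When the bootstrap approximation holds, $Q(A\cap\mathcal P_1,\hat\tau_\alpha(A))\le\alpha+\Delta$. Then (1) gives
$$\tau_\alpha(A\cap\mathcal P_1)\le\hat\tau_\alpha(A)+\frac1{2z}.$$
An error in $\mathcal P_1$ thus implies the event in (8), with $\mathcal P_1$ in place of $\mathcal P_0$.

Repeat the proof of (8) with the second statement of Proposition 1, using $\tau_\beta(\mathcal P_1)\le\sqrt{2\ln(|\mathcal P|/\beta)}$. The FWER is at most
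$$0.7\alpha+K_2(\alpha)\,\Delta\sqrt{\ln(2|\mathcal P|)}+\Delta+|\mathcal P|e^{-n\theta^2/2}.$$
This is at most $\alpha$ when $K$ is large. ∎

The data are mined once. Each bootstrap sample requires only recounting the patterns already found.

## 7 Discussion and conclusions

For threshold mining with Gaussian statistics, the cost of multiple testing is determined by the output. Every valid monotone rule must use at least $\tau_\alpha(A)$, and $\tau_\alpha(A)+\delta_\alpha$ always suffices. The worst-case price of using the same data for mining and testing is of order $\ln\ln(1/\alpha)/\sqrt{\ln(1/\alpha)}$, regardless of the size of the search.

In the same model, the pool-based method of [15] and its conjectured FDR version need no minP assumption once the level is adjusted. The adjustment cannot be omitted.

The constants have not been optimized. At $\alpha=0.05$, the formula gives $\delta_\alpha\approx6.1$, and choosing $z'=4.4$ in the proof of Theorem 1 lowers the margin to $3.3$. The leading coefficient of the optimal margin, in units of $(\ln z)/z$, lies between 1 and 2, and we have not determined it. The results concern algorithms that threshold the test statistic itself. Other selection rules, and discrete null models such as swap randomization, remain open.
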